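# Online Monitoring of Dependent Time Trends at the Static Regret Rate in Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor observes $M$ of $N$ units in each of $T$ cycles and tries to select those in the worst condition. In the progression model used by Kosolwattana, Wang and Lin (2023), every unit follows a polynomial trend in time, and all trends are combinations of $K$ unknown canonical ones. We show that this dependency removes the cost of the trends in a large population. For bounded trends of degree below $p$ and standard Gaussian noise, we construct a policy with expected regret at most $\sqrt{MT(N+p^3)}+M(N+p^3)$, up to a factor polynomial in $K$ and $\ln(NT)$. For fixed $K$, $N\ge p^3$, $T\ge MN$ and $M\le N/3$, the minimax regret is therefore $\sqrt{MNT}$ up to logarithms, as it is for units that never change. No initialization, incoherence, conditioning or gap assumption is needed. The upper bound extends to splines and Gaussian-kernel trends. The policy is not computationally efficient.

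## 1. Introduction

Consider $N$ patients or machines whose conditions change over time, of which only $M$ can be inspected per cycle. The monitor wants the $M$ most severe cases, and it learns about a unit only by inspecting it. Kosolwattana et al. (2023) proposed to share information among units by writing each progression as a combination of $K$ canonical progressions. In their study of cognitive decline, the progressions are polynomials in time.

The question behind their proposal is how much this sharing can save. With constant conditions, the optimal regret has order $\sqrt{MNT}$. With unrelated trends having $p$ coefficients each, it is larger by a factor $\sqrt p$. Can dependency remove that factor? The bound stated for their CL-UCB algorithm has order $(NK+Kp)\sqrt T\ln T$ and presumes a suitable initialization. It is linear in $N$, so it does not answer the question when resources are scarce.

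Two difficulties arise. First, a unit is cheap to observe only while it is near the selection threshold. Different units are therefore seen at different times, in a pattern that the monitor cannot choose. Second, a model that is accurate on average is not enough. A few units, each mispredicted only occasionally, can take turns being the most severe. Learning every unit separately would find them, but would bring back the factor $\sqrt p$.

The contributions are as follows.

- We prove the upper bound in the abstract for every capacity $M$ (Theorem 1). It holds for all bounded rank-$K$ trends that are locally low-dimensional in time, under standard Gaussian noise.
- We prove a covering lemma for the errors of a predictor of a low-rank array (Lemma 4). Nearly all large errors lie in a small set that has a short description and can be recognized online. This resolves the second difficulty.
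- We prove a lower bound of order $\sqrt{KMNT}$ for $K\le p$, $M\le N/3$ and $T\ge KN$ (Theorem 2). This determines the minimax rate for fixed $K$ when also $N\ge p^3$ and $T\ge MN$.

Section 2 reviews earlier work. Section 3 gives the policy and its analysis, Section 4 applies it to specific progression models, and Section 5 concludes. The main proofs are in the appendices.

## 2. Literature Review

### 2.1. Retrospective Health Progression Modeling

The model of canonical progressions and memberships is due to Lin et al. (2018a). In statistics it is multitask regression with a shared subspace. Tripuraneni et al. (2021) and Cai et al. (2026) give estimation rates under regularity conditions on the designs. In monitoring, the designs are produced by the selection process and need not satisfy such conditions.

### 2.2. Adaptive Monitoring

Lin et al. (2018b) combined collaborative modeling with selective sensing, and Kosolwattana et al. (2023) added exploration. We keep the latter's reward and regret, but do not use their optional similarity graph. Jia et al. (2023) study smoothly changing rewards without dependency among arms.

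### 2.3. Multi-armed Bandit Algorithms

For $M=1$, ignoring dependency gives regret $\tilde O(\sqrt{NpT})$ (Auer 2002, Chu et al. 2011). The reduction of Foster and Rakhlin (2020), applied to the low-rank class, gives $\tilde O(\sqrt{NTK(N+p)})$. For $P$ i.i.d. categorical contexts, Jedra et al. (2024) obtain order $(N+P)^{3/4}\sqrt T$ under incoherence and conditioning assumptions. Additive rates are known when the contexts fall into a few identical groups (Lee et al. 2023, Lu and Zhang 2026). Duong et al. (2026) treat a sequence of stationary linear bandits with a shared representation. None of these results gives the static rate for low-rank time trends.

Several of our tools are borrowed:

- the levels of accuracy (Auer 2002);
- weighted majority and sample compression (Littlestone and Warmuth 1986, 1994), with a penalty for abstaining in the spirit of Sayedi et al. (2010);
- the leave-one-out bound on leverage scores (Cohen et al. 2015);
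- the idea of enclosing a sparse set in a larger one with a short description, from the container method (Balogh et al. 2015, Saxton and Thomason 2015).

## 3. Method

**Table 1. Notation**

| Notation | Description |
|---|---|
| $e=(i,t)$, $f(e)=f_i(t)$ | An *entry* and its mean |
| $P$, $s$ | Number of periods, and dimension within a period |
| $D$ | $N+P^3$ |
| $\lambda$ | $\lceil C_0Ks\ln(NT)\rceil$, with $C_0$ a large absolute constant |
| $X\lesssim Y$ | $X\le\lambda^CY$ for an absolute constant $C$ |

### 3.1. Problem Statement

Let $1\le M<N$. In cycle $t$ the monitor selects a set $S_t$ of $M$ units. It observes $f_i(t)+\epsilon_{it}$ for $i\in S_t$, where the noises are independent $N(0,1)$. The regret is

$$R(T)=\sum_{t=1}^T\Big(\max_{|S|=M}\sum_{i\in S}f_i(t)-\sum_{i\in S_t}f_i(t)\Big).$$

**Assumption 1.** The array $(f_i(t))$ is fixed in advance, has entries in $[-1,1]$, and has rank at most $K$.

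**Assumption 2.** The cycles are divided into $P$ intervals, called *periods*. Each period has a linear space of functions, of dimension at most $s$, that approximates every $f_i$ there within $(NT)^{-4}$ uniformly.

The monitor knows $T$, $K$, the periods and their spaces. Polynomials of degree below $p$ satisfy Assumption 2 with $P=p$ and logarithmic $s$ (Section 4).

We may assume $K\le N$ and $s\le T$. We may also assume $\lambda\le NT$ and $D\le MT$, since otherwise Theorem 1 is trivial. Appendix A reduces the problem to the *grid model*

$$f_i(t)=\langle c_i,g(t)\rangle,\qquad g_u(t)=\langle a_{ju},\psi(t)\rangle\quad(t\text{ in period }j,\ u\le K).\tag{1}$$

Here $\psi(t)\in[-1,1]^s$ is known. The vectors $c_i\in[-1,1]^K$ and $a_{ju}\in[-2,2]^s$ lie on a grid, with at most $e^{\lambda/8}$ choices per unit and per period. The values of $f_i$ and $g_u$, and their coefficients in $\psi$, lie in $[-2,2]$. All predictions are clipped to $[-2,2]$.

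Call an event *likely* if it fails with probability at most $e^{-\lambda/20}$. We use polynomially many likely events and write $\Omega$ for their intersection. All counts, parameters and reciprocals of parameters are at most a fixed power of $NT$. The complement of $\Omega$ thus contributes negligibly to every expectation, and we omit that contribution.

### 3.2. Monitoring Framework

Put $\Delta_\ell=2^{1-\ell}$, and let $L\ge1$ be the first index with $\Delta_L\le\sqrt{D/(MT)}$. In each cycle, level $\ell\le L$ receives a set $\mathcal A$ of undecided units and a number $m$ of open slots. It either *stops* the cycle or predicts the mean of every unit in $\mathcal A$.

A level obtains data through *channels*. Each channel may request at most $m$ units of $\mathcal A$ per cycle. There will be at most $\lambda^4$ channels in all, and we add idle ones to make exactly $\lambda^4$.

**Algorithm 1 (one cycle).**

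1. Start with $\mathcal A=[N]$, $m=M$ and $F^0_i=0$.
2. For $\ell=1,\dots,L$, until some level stops, do the following.
   - Clip the level's predictions to within $\Delta_{\ell-1}$ of $F_i^{\ell-1}$, and call the results $F_i^\ell$. Let $\tau$ be the $m$th largest.
   - Accept the units above $\tau+4\Delta_\ell$ and reject those below $\tau-4\Delta_\ell$. Update $\mathcal A$ and $m$.
3. Fill the open slots with arbitrary undecided units.
4. Draw one channel uniformly and *serve* it: swap its requests into the selection, in place of other units from its level's set $\mathcal A$. Only this channel receives their outcomes.

Note that $1\le m\le|\mathcal A|$ throughout. The *cost* of level $\ell$ is the sum of three counts over all cycles: its requests, its predictions with error above $\Delta_\ell$, and its open slots in the cycles that it stops.

**Lemma 1.** $R(T)\le 24\sum_{\ell\le L}\Delta_\ell\,\mathrm{cost}_\ell+12MT\Delta_L$.

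Information passes only from earlier components to later ones. A stop hides the cycle from later components and cancels no earlier request. The *environment* of a component consists of the whole noise table, all channel draws, and the random choices of earlier components. It determines the component's input and is independent of the component's own random choices.

### 3.3. Collaborative Health Modeling

Fix a level with accuracy $\Delta$, and set

$$\delta=\frac{\Delta}{\lambda^5},\qquad h=\frac{\delta^2}{\lambda^{10}},\qquad \kappa=\max\Big\{1,\delta\sqrt{T/N}\Big\},\qquad d_0=\lambda^{30}\max\Big\{\frac P{\delta^2},\frac{\sqrt{T/N}}{\delta}\Big\}.$$

The level is a chain of *stages*. A stage with parameter $d$ receives at most $Nd$ entries in expectation. It predicts some and passes the others to the stage with parameter $d/2$. The first $d$ is the power of two in $[T,2T)$. Once $d\le d_0$, a final stage predicts all that remain.

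A stage splits each unit's entries, in arrival order, into *rows* of $d$ entries, the last possibly shorter. There are at most $2N$ rows in expectation. Until Section 3.4.2, assume $d>d_0$ and put $\pi=\lambda^{13}\kappa/d\le1$.

All regressions are ridge regressions with design matrix $V=I+\sum\phi\phi^\top$. The *leverage* of a feature vector $\phi$ is $\phi^\top V^{-1}\phi$.

#### 3.3.1. Checking Random Entries

Split each row at the period boundaries, and after every $n=\lceil d/P\rceil$ entries, into at most $2P$ *cells*. Put $\alpha=\min\{1,\pi n\}$.

Each cell keeps a design matrix built from the vectors $\psi(t)$ of its earlier *training* entries, whether or not they were observed. An entry is *fresh* if its leverage for this matrix exceeds $h$. If a cycle has at least $m/\alpha$ fresh entries, we stop it and declare $\lceil m/\alpha\rceil$ of them training entries. Otherwise all fresh entries are training entries, and the others are *checkable*.

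A *checker* has its own channel. When a cell opens, the checker marks each of its $n$ positions independently with probability $\pi$. The cell is *tested* if it has a mark. The checker requests the training entries of tested cells, or a uniform subset of $m$ of them if there are more. At a marked checkable entry it reports a *check*, which is the ridge prediction from that cell's served requests. Checks use only earlier cycles, so they are available before the selection.

**Lemma 2.** On $\Omega$, every check is within $\delta/3$ of the mean. The expected number of training entries is at most $Nd/4$. The stops above and the requests of one checker have expected cost $\lesssim N\kappa/\delta^2$.

#### 3.3.2. Voting over Models

A *vote* has at most $e^H$ experts with initial weight one, its own checker, and parameters $\gamma>0$ and $\eta\le1/2$. It processes entries one at a time. At each entry, every expert predicts or abstains.

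- If the abstainers hold at least half of the weight, the vote abstains and multiplies their weights by $1-\eta$.
- Otherwise it predicts a weighted median of the predictions. If the entry has a check exceeding this median by more than $2\gamma$, the vote halves the weights of the experts predicting at most the median. It acts symmetrically for a check below the median. Either event is a *correction*.

Let $B$ and $F$ count the vote's corrections and abstentions, and let $B_0$ count checks with error above $\gamma$. For an expert $Z$, let $F_Z$ count the abstentions that it shares with the vote. Let $B_Z$ count the checks that differ from its prediction by more than $2\gamma$.

**Lemma 3.** For every expert $Z$,

$$B/8+\eta F/2\le H+B_Z+2\eta F_Z.\tag{2}$$

Suppose that the environment and the list of corrections, with their directions, determine the run of the vote. Then, on $\Omega$, at most $\lambda(B+B_0+1)/\pi$ of its predictions have error above $3\gamma$.

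The *base predictor* is a vote on the checkable entries. Its experts are the at most $e^{\lambda P}$ grid choices of the canonical trends $g$. Each expert regresses each unit's data on its own $g(t)$, and abstains when the leverage exceeds $h$.

The data come from a separate channel, which requests every entry on which the vote abstains. The $m$th abstention in a cycle stops that cycle. We take

$$\gamma=\delta/3,\qquad \eta=\frac{\delta^2H'}{2(N+H')},\qquad H'=P,$$

and write $\hat f(e)$ for the predictions.

### 3.4. Exploration Strategy for Health Monitoring

The base predictor makes $\lesssim P/\pi$ errors, which can be too many by a factor of $P$. The next step locates a small set containing most of them.

#### 3.4.1. Locating the Errors

We run $J=\lambda^2$ independent *screens* in parallel. All receive the same input: the entries predicted by the base predictor in cycles not yet stopped. Each screen has a checker and a tracking channel. It also declares each entry a *reference* independently with probability $\lambda^4/d$. References need no observation.

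A screen *promotes* a row as soon as a check in that row differs from $\hat f$ by more than $2\delta$. Starting with that entry, it tracks the row by a regression on $\psi$ in each period. An entry of a promoted row is *pending* if its tracking leverage exceeds $h$. The screen requests all pending entries. If there are at least $m$, it requests $m$ of them and stops the cycle.

Put $k=\lambda^5$ and $r=2kT/d$. A *rule* for a screen is an ordered list of at most $2r$ *anchors*. An anchor consists of a row, a last cycle and a grid vector $c_a$. There are at most $e^{\lambda r}$ rules. In each cycle that the screen does not stop, the rule acts as follows.

1. Take the first $k$ anchors that have an entry in this cycle and have not passed their last cycle, or all of them if there are fewer.
2. Raise an *alarm* if one of them is promoted and is either pending or has a tracked value more than $4\delta$ from $\hat f$. On an alarm, use no anchors. Otherwise use those just taken.
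3. With sums over the anchors used, form
$$\Lambda=\delta^2I+\sum_a c_ac_a^\top,\qquad q=\Lambda^{-1}\sum_a c_a\hat f(a,t).$$
4. For each entry $e$, define a quadratic form on $\mathbb R^{K+1}$ by
$$G_e(v,v_0)=v^\top\Lambda^{-1}v+\frac{(\langle v,q\rangle-v_0\hat f(e))^2}{k\delta^2}.$$
*Flag* $e$ unless $G_e\preceq I+\sum_{e'}G_{e'}$. The sum is over earlier references of the same row, in cycles that the screen did not stop.

For suitable anchors, $G_e(c_i,1)$ is usually small, but is large at a large error. The matrix comparison detects this without knowing $c_i$.

Call an input entry of the screens *live* if no screen stops its cycle and no screen has promoted its row.

**Lemma 4 (covering).** One can choose a rule for each screen, using the true means, the environment, the screens' random choices and auxiliary randomness, so that:

(a) the expected number of entries flagged by at least one rule is at most $2Nd/\lambda$;

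(b) the expected number of live entries with $|\hat f-f|>\Delta/2$ that no rule flags is at most $2\lambda^2r/\pi$.

The monitor does not know these rules, so it runs a *second vote* on the live entries. An expert is a $J$-tuple of rules. It abstains on entries flagged by any of its rules and predicts $\hat f$ elsewhere. Here $H=\lambda^3r$, $\gamma=\Delta/3$ and $\eta=32H/(Nd)$. Since $d>d_0$, we have $\eta=64\lambda^8T/(Nd^2)\le1/2$.

**Algorithm 2 (output of a stage in a cycle that it does not stop).**

1. Pass on the fresh entries and those on which the second vote abstains.
2. Predict $0$ where the base predictor abstains.
3. On other entries of a promoted row, use the first screen that promoted it. Predict the tracked value, or $0$ if the entry is pending.
4. Predict $\hat f$ on the remaining entries.

**Proposition 1.** A stage with $d>d_0$ passes on at most $Nd/2$ entries in expectation. Its expected cost is $\lesssim(N+P^2)/\delta^2+\sqrt{NT}/\delta$.

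#### 3.4.2. The Final Stage

If $P/\delta^2<\sqrt{T/N}/\delta$, the final stage predicts $0$ everywhere.

Otherwise it resets $d=\lceil d_0\rceil$ and puts $\pi=1/(d\delta)^2$ and $\alpha=\pi d$. Cells are now too short for local checks, so it marks the $d$ positions of each row at rate $\pi$ and tests whole rows. A cycle with more than $m/\alpha$ entries is stopped. In other cycles, the checker requests the entries of tested rows, thinned uniformly to at most $m$.

The checker weights every grid model (1) by the square root of its likelihood on the served requests. A check is the weighted median of these models' values. The stage runs the base predictor with this checker and with

$$H'=P+(1+N/P^2)(1+M\delta^2).$$

It outputs $\hat f$, or $0$ at an abstention.

**Proposition 2.** The final stage has expected cost $\lesssim D(\delta^{-2}+M)+\sqrt{NT}/\delta$.

### 3.5. Regret Analysis

**Theorem 1.** Under Assumptions 1 and 2, with standard Gaussian noise, the policy satisfies

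$$\mathbb E R(T)\le C\big(Ks\ln(2NT)\big)^{C}\Big(\sqrt{MT(N+P^3)}+M(N+P^3)\Big)$$

for an absolute constant $C$.

**Theorem 2.** Let $K\le p$, $M\le N/3$ and $T\ge KN$. For every policy there are polynomial trends of degree below $p$, bounded by one on $[0,T]$ and spanning at most $K$ dimensions, with $\mathbb ER(T)\ge c\sqrt{KMNT}$. Here $c>0$ is absolute.

Taking $K=p$ in Theorem 2 shows that unrelated trends cost $\sqrt{pMNT}$ once $T\ge pN$. In Theorem 1 the number of periods is added to the population size, through $P^3$, and does not multiply it. Theorem 2 also shows that some polynomial dependence on $K$ is necessary.

### 3.6. Issues of Implementing the Algorithm

The votes range over exponentially many experts, and the exponent $C$ is large and not optimized. Theorem 1 identifies what is statistically possible and does not supply a practical procedure. We do not claim that the term $P^3$ or the additive term $M(N+P^3)$ is optimal.

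## 4. Application to Progression Models

**Corollary 1.** Suppose the trends are polynomials of degree below $p$, bounded by one on $[0,T]$ and spanning at most $K$ dimensions. Then Theorem 1 holds with $P=p$ and $s=O(\ln(NT))$. If $N\ge p^3$, $T\ge MN$ and $M\le N/3$, the minimax regret is $\sqrt{MNT}$ up to a factor polynomial in $K$ and $\ln(NT)$.

*Proof.* Write $t=T(1+\cos\theta)/2$. Each trend becomes a trigonometric polynomial in $\theta$ of degree below $p$, bounded by one. By Bernstein's inequality, its $s$th derivative is bounded by $p^s$. Divide $[0,\pi]$ into $p$ equal parts. On each part, the Taylor polynomial in $\theta$ of degree $s-1$ has error at most $2^s/s!$, which gives Assumption 2. Under the stated conditions, $D\le2N$ and $MN\le\sqrt{MNT}$. The lower bound is Theorem 2 with $K=1$. ∎

The high-constraint experiment of Kosolwattana et al. (2023) has $N=100$, $p=3$, $M=33$ and $T=30000$, so it satisfies the three inequalities. This places it in the regime of the corollary, although our constants give no numerical guarantee at that size.

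Two other models satisfy Assumption 2.

- **Splines.** For $P$ known pieces of degree below $s$, the assumption holds exactly.
- **Gaussian-kernel trends.** Kernel progressions were left open by Kosolwattana et al. (2023). Suppose each trend has norm at most $b\ge1$ for the kernel $\exp(-p^2(t-t')^2/(2T^2))$. By the reproducing property, its $s$th derivative in $t/T$ is at most $bp^s\sqrt{2^ss!}$. On $p$ equal periods, the Taylor error is at most $b/\sqrt{s!}$. So $P=p$ and $s=O(\ln(bNT))$ suffice.

## 5. Conclusion

For fixed rank, $N\ge p^3$, $T\ge MN$ and $M\le N/3$, monitoring bounded polynomial trends under Gaussian noise has the same minimax regret as monitoring constants, up to logarithms. The proof never identifies the canonical trends. It repeatedly halves the set of entries on which a collaborative predictor may be seriously wrong.

It remains open to determine the rate for $N<p^3$, to find the exact dependence on $K$, and to attain the static rate in polynomial time.

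## Appendix A. The Grid Model and Proof of Lemma 1

**The grid model.** Choose among the trends a basis $g$ of their span with maximal determinant. By Cramer's rule, $f_i=\langle c_i,g\rangle$ with $c_i\in[-1,1]^K$. In each period, choose interpolation times of maximal determinant for its space. The Lagrange basis $\psi$ then has values in $[-1,1]$, and coefficients in this basis are function values. Pad with zeros if a dimension is smaller than $K$ or $s$.

Replace each $g_u$ by its approximation, and round all coefficients toward zero to multiples of $(NT)^{-4}$. The means change by at most $4(NT)^{-3}$. By Pinsker's inequality, the law of the history changes by at most $2(NT)^{-3}\sqrt{MT}$ in total variation. Hence the expected regret of any policy changes by $O(1)$.

**Proof of Lemma 1.** Fix a cycle. If unit $i$ never receives a prediction with error above the level's accuracy, put $\tilde f_i=f_i(t)$. Otherwise let $\tilde f_i$ be its last value $F_i^\ell$.

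In both cases $|F_i^\ell-\tilde f_i|\le2\Delta_\ell$ whenever $F_i^\ell$ is defined. In the first case this holds because clipping cannot increase the error. In the second it follows by summing the allowed increments. If the first error occurs at level $\ell$, then $|\tilde f_i-f_i(t)|\le3\Delta_{\ell-1}=6\Delta_\ell$.

At level $\ell$, the $m$th largest $\tilde f_i$ in $\mathcal A$ is within $2\Delta_\ell$ of $\tau$. All acceptances and rejections are therefore correct for $\tilde f$. The values $\tilde f_i$ of the surviving units lie in an interval of length $12\Delta_\ell=24\Delta_{\ell+1}$. The same bound holds trivially for $\ell=0$.

Measured by $\tilde f$, each swap or stopped slot at level $\ell$ thus loses at most $24\Delta_\ell$. Each slot filled after level $L$ loses at most $12\Delta_L$. Passing from $\tilde f$ to $f$ adds at most $\sum_i|\tilde f_i-f_i(t)|$. Sum over cycles. ∎

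## Appendix B. Proof of Lemma 2

We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable features and conditionally standard Gaussian noise, with probability at least $1-\beta$ and at all times,

$$\Big\|\sum\phi\,\epsilon\Big\|_{V^{-1}}^2\le\ln\det V+2\ln(1/\beta).$$

Our correctly specified regressions have dimension at most $Ks$, with features and coefficients bounded by $2$ in each coordinate. So $\ln\det V\le\lambda/10$, and we obtain two facts.

- **(R1)** It is likely that every prediction has error at most $\sqrt{\lambda\cdot\text{leverage}}$.
- **(R2)** At most $\lambda/h$ vectors are added to a design while their leverage exceeds $h$. Indeed, each multiplies $\det V$ by more than $1+h$.

By (R2), the expected number of training entries is at most $4NP\lambda/h\le Nd/4$. The stopped slots number at most $\alpha$ times the training entries. The same holds in expectation for a checker's requests, because each cell is tested with probability at most $\alpha$, independently of the environment. Since $\alpha\lesssim\kappa/P$, the cost bound follows.

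The training entries of one cycle lie in distinct cells. The number that are tested is a sum of independent indicators with mean at most $2m$, so it is likely at most $\lambda m$. Each of them is then served with conditional probability at least $\lambda^{-5}$.

Fix a tested cell, with training design $V$ and served design $\tilde V$. For a unit vector $v$, let $X_t=\mathbf 1\{\text{served}\}\langle v,\psi(t)\rangle^2/s\in[0,1]$. Use the filtration in which the marks are known from the start. Then $\exp\sum_t(\frac12\mathbb E_{t-1}X_t-X_t)$ is a supermartingale, where $\mathbb E_{t-1}$ also conditions on the current input. Ville's inequality and a net of $(NT)^{O(s)}$ vectors make it likely that, at all times,

$$\tilde V-I\succeq\frac{V-I}{2\lambda^5}-(s\lambda+1)I.$$

Since $\tilde V\succeq I$, this gives $V\preceq\lambda^8\tilde V$. By (R1), a check has error at most $\sqrt{\lambda^9h}\le\delta/3$. ∎

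## Appendix C. Proof of Lemma 3

An abstention multiplies the total weight by at most $1-\eta/2$. A correction halves at least a quarter of the weight, so it multiplies the total by at most $7/8$. The weight of $Z$ is at least $2^{-B_Z}(1-\eta)^{F_Z}$. Taking logarithms gives (2).

Condition on the environment. There are at most $(2NT)^b$ lists of $b$ directed corrections. Replaying a list determines a set $W$ of predictions with error above $3\gamma$, and $W$ does not depend on the marks.

If $\pi|W|\ge\lambda(b+1)$, the Chernoff bound shows that at least $\pi|W|/2$ members of $W$ are marked, except with probability $e^{-\lambda(b+1)/8}$. It is likely that this holds for all lists at once. In the actual run, each marked member of $W$ is a correction or has an inaccurate check. Hence

$$\pi|W|\le\max\{\lambda(B+1),\,2(B+B_0)\}.\qquad∎$$

**Consequence for the base predictor.** Its channel's data are determined by the environment and its abstentions, so the replay condition holds. Let $Z$ be the true $g$. By (R1), $B_Z\le B_0$ on $\Omega$. By (R2) and the service probability $\lambda^{-4}$, we have $\mathbb EF_Z\le\lambda^5N/h$. So if $H'\ge P$ and $\mathbb EB_0\lesssim H'$, Lemma 3 gives

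$$\mathbb E\,\#\{e:|\hat f(e)-f(e)|>\delta\}\lesssim H'/\pi,\qquad \mathbb EF\lesssim(N+H')/\delta^2.\tag{3}$$

Its requests, stopped slots and zero predictions each number at most $F$.

## Appendix D. Proof of Lemma 4

Condition on the screens' common environment. Call an input entry *wrong* if $|\hat f-f|>3\delta$, and *serious* if $|\hat f-f|>\Delta/2$. The *head* of a row consists of its input entries up to and including its $\lceil\lambda/\pi\rceil$th wrong one, or all of them if it has fewer wrong entries.

On $\Omega$, a marked wrong entry causes promotion. It is likely that the first screen marks a wrong entry in every head that has $\lceil\lambda/\pi\rceil$ of them. So on $\Omega$ all live entries lie in heads.

By (R2), at most $P\lambda/h$ tracking requests of a row are served in one screen. It is therefore likely that at most $\lambda^6P/h$ are made. In cycles that the screen does not stop, every pending entry is requested. Since $d>d_0$, on $\Omega$,

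$$\text{each head has at most }d/\lambda^{11}\text{ wrong or pending entries in such cycles.}\tag{4}$$

Let $\mathcal U_0$ be the set of serious head entries. We choose the rules in order. Obtain $\mathcal U_j$ from $\mathcal U_{j-1}$ by deleting the entries that rule $j$ flags and those in cycles that screen $j$ stops. The set $\mathcal U_{j-1}$ is independent of screen $j$'s random choices. Rule $j$ will be independent of that screen's references.

**Step 1: Few flags.** A flagged reference at least doubles $\det(I+\sum G_{e'})$. These matrices have dimension $K+1$ and polynomially bounded entries, so a row has at most $\lambda$ flagged references. Whether an entry is flagged is independent of whether it is itself a reference. A row therefore has at most $d/\lambda^3$ flags in expectation. Summing over rows and screens proves (a).

**Step 2: What the form measures.** Call a cycle *clean* if every anchor used has $|\hat f-f|\le5\delta$. This includes cycles with an alarm. We will give each anchor its unit's true vector. In a clean cycle, (1) gives

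$$\|q-g(t)\|_\Lambda\le5\delta\sqrt k+\delta\|g(t)\|\le6\delta\sqrt k.$$

For $e=(i,t)$ it follows that $|\langle c_i,q\rangle-f(e)|\le6\delta\sqrt k\,\|c_i\|_{\Lambda^{-1}}$. Hence

$$|\hat f(e)-f(e)|\le7\delta\sqrt{k\,G_e(c_i,1)}.\tag{5}$$

If in addition $e$ is not wrong and $\|c_i\|_{\Lambda^{-1}}\le1$, then

$$G_e(c_i,1)\le82.\tag{6}$$

**Step 3: Choosing the anchors.** Write $\mathcal U=\mathcal U_{j-1}$. If $|\mathcal U|<\lambda^2r/\pi$, take the empty rule.

Otherwise group the rows dyadically by their number of entries in $\mathcal U$. We find an integer $z$ and a set $\mathcal R$ of $A$ rows, each with between $z$ and $2z$ such entries, for which

$$Az\ge20|\mathcal U|/\lambda.$$

In each of these rows, call the wrong entries before the $\lceil z/10\rceil$th *early*. Call its non-early entries in $\mathcal U$ *targets*. There are at most $0.1Az$ early entries and at least $0.9Az$ targets.

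Independently for each row, one of its first $\lceil z/10\rceil$ wrong entries is marked with probability at least

$$1-e^{-\pi z/10}\ge\frac{\pi z}{20\lambda}\ge\frac rA=:\sigma.$$

The first inequality uses $\pi z\le2\lambda$, which holds because $\mathcal U$ lies in the heads. We can thus give the rows independent uniform labels $U_a\in[0,1]$ such that $U_a\le\sigma$ implies this marking event.

Take as anchors the rows with $U_a\le\sigma$, ordered by label. Give each its true vector and the last cycle of its head. It is likely that there are at most $2r$, and otherwise we take the empty rule. On $\Omega$, every anchor is promoted by its first non-early wrong entry.

**Step 4: Most targets lie in clean cycles.** Suppose cycle $t$ contains $x_t$ early entries and $y_t$ targets. Consider the row with the smallest label among these $x_t+y_t$ rows. We claim that on $\Omega$, if this row has a target, the cycle is stopped or clean.

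Suppose instead that some anchor used has error above $5\delta$. If its entry is not early, the anchor is promoted and raises an alarm, since tracked values are accurate to $\delta/3$. If its entry is early, the row with the smallest label is also an anchor and precedes it. That row is promoted and has a serious error, so it raises an alarm. Either case contradicts the use of an anchor.

The expected number of targets to which the claim does not apply is

$$\sum_t y_t\,\frac{x_t}{x_t+y_t}\le\sum_tx_t\le0.1Az.$$

**Step 5: Most rows have good references.** Call a head entry of a row in $\mathcal R$, in an unstopped cycle, *bad* if one of the following holds.

1. It is wrong.
2. Its vector has $c_i^\top\Lambda^{-1}c_i>1$, where $\Lambda$ is formed from the first $k$ anchors present, ignoring alarms.
3. One of those anchors is wrong or pending in this cycle.

An entry that is not bad lies in a clean cycle with no alarm, so it satisfies (6). By (4), at most $Ad/\lambda^{11}$ entries are of the first kind.

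For the second kind, let $A_t$ be the number of rows of $\mathcal R$ with a head entry at $t$. Given their number $k_t$, the first anchors present form a uniform subset of these rows. Among any $k_t+1$ vectors, at most $2K$ have leverage above one with respect to the others. Indeed, each such vector has leverage above $1/2$ within the whole set, and those leverages sum to at most $K$.

By exchangeability, the expected count in cycle $t$ is at most $2KA_t\,\mathbb E[1/(k_t+1)]$. Since $k_t=\min\{k,\mathrm{Bin}(A_t,\sigma)\}$, the total is at most

$$2K\sum_t\Big(\frac{A_t}k+\frac1\sigma\Big)\le2KA\Big(\frac dk+\frac Tr\Big)=\frac{3KAd}{\lambda^5}.$$

For the third kind, the Chernoff bound makes it likely that, whenever $A_t\ge2k$, at least $k$ of these $A_t$ rows have labels below $2k/A_t$. An anchor $a$ can then be among the first $k$ only when $A_t\le\min\{A,2k/U_a\}$. By (4), the expected total is at most

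$$\frac d{\lambda^{11}}\sum_{a\in\mathcal R}\mathbb E\min\Big\{A,\frac{2k}{U_a}\Big\}\le\frac d{\lambda^{11}}\cdot2kA(1+\ln A)\le\frac{Ad}{\lambda^5}.$$

References are independent of badness. So the expected number of rows with a bad reference is at most $5KA/\lambda\le A/100$. By Markov's inequality, the expected number with more than $100\lambda^4$ references is also at most $A/100$. Together these rows contain at most $0.04Az$ targets in expectation.

**Step 6: Conclusion.** Consider a target that is excluded in neither Step 4 nor Step 5 and whose cycle is not stopped. If it were unflagged, (6) would give

$$G_e(c_i,1)\le K+1+8200\lambda^4\le10^4\lambda^4.$$

By (5), its error would be at most $700\delta\lambda^{9/2}\le\Delta/2$, contradicting that it is serious.

Thus at least $Az/2\ge10|\mathcal U|/\lambda$ entries are deleted in expectation whenever $|\mathcal U|\ge\lambda^2r/\pi$. After $J=\lambda^2$ screens,

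$$\mathbb E|\mathcal U_J|\le\lambda^2r/\pi+NT(1-10/\lambda)^{\lambda^2}\le2\lambda^2r/\pi.$$

Every live serious entry that no rule flags belongs to $\mathcal U_J$ on $\Omega$. This proves (b). ∎

## Appendix E. Proofs of Propositions 1 and 2 and Theorem 1

**Proof of Proposition 1.** By Lemma 2, $B_0=0$ on $\Omega$ for both votes. The training stops and the $J+2$ checkers cost $\lesssim N\kappa/\delta^2$. By (3), the base predictor's abstentions cost $\lesssim(N+P)/\delta^2$.

On $\Omega$, a promotion requires a marked entry with $|\hat f-f|>\delta$. The screens' marks are independent of these entries, so (3) gives $\lesssim P$ promotions in expectation. Each promoted row makes $\lesssim P/\delta^2$ requests. These requests also account for the tracking stops and pending entries. Tracking therefore costs $\lesssim P^2/\delta^2$, and tracked values are accurate by (R1).

The second vote's environment fixes all its experts' outputs, so the replay condition holds. Let $Z$ be the tuple from Lemma 4, which is independent of this vote's marks. A check that contradicts $Z$ occurs only at an unflagged serious entry. Hence

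$$\mathbb EB_Z\le2\lambda^2r\le H,\qquad \mathbb EF_Z\le2Nd/\lambda.$$

By (2),

$$\mathbb EF\le\frac{4H}{\eta}+\frac{8Nd}{\lambda}\le\frac{Nd}4,\qquad \mathbb EB\lesssim r.$$

With the fresh entries, at most $Nd/2$ entries are passed on in expectation. By Lemma 3, the vote makes $\lesssim r/\pi\lesssim T/\kappa$ errors above $\Delta$ in expectation. The total cost is $\lesssim(N\kappa+P^2)/\delta^2+T/\kappa$, and the choice of $\kappa$ gives the claim. ∎

**Proof of Proposition 2.** In the first case, the expected number of entries is at most $Nd_0\lesssim\sqrt{NT}/\delta$.

In the second case, $P/\delta^2\le d\lesssim P/\delta^2$ and $\alpha\le1/P$. The checker's requests and stops cost at most $2\alpha Nd=2N/\delta^2$ in expectation. As in Appendix B, each tested entry in an unstopped cycle is served with conditional probability at least $\lambda^{-5}$, outside a negligible event.

Let $\Phi_t$ be the logarithm of the average, over all grid models, of the square-root likelihood ratio against the truth. Then $\Phi_0=0$. If $n'$ rows are tested, the models with the true $g$ and the true vectors for these rows have ratio one. So $\Phi_T\ge-\lambda(P+n')$, where $\mathbb En'\le2N/P$.

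Suppose a model errs by more than $\delta/3$ on $x\le M$ of the entries served in a cycle. Its square-root likelihood ratio for that cycle has conditional mean at most

$$e^{-\delta^2x/72}\le1-\frac{x}{72\delta^{-2}+M}.$$

At an entry where the median errs by more than $\delta/3$, models holding at least half of the weight do so too. Apply Jensen's inequality to the increments of $\Phi_t$ and sum. After dividing by the service probability, the expected number of tested entries in unstopped cycles with an inaccurate median is

$$\lesssim(P+N/P)(\delta^{-2}+M).$$

Given which rows are tested, the medians are independent of the positions of the marks. Each position of a tested row is marked with conditional probability $\pi/(1-(1-\pi)^d)\le2/d$. Therefore

$$\mathbb EB_0\lesssim(1+N/P^2)(1+M\delta^2)\le H'.$$

Now (3) applies. Since $1/\pi\lesssim P^2/\delta^2$, the errors and abstentions cost $\lesssim(P^2H'+N)/\delta^2\lesssim D(\delta^{-2}+M)$. ∎

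**Proof of Theorem 1.** There are $O(\ln(NT))$ levels, each with $O(\ln(NT))$ stages. A stage has at most $2J+3$ channels, so $\lambda^4$ channels suffice. Each first stage receives at most $NT\le Nd$ entries, and Proposition 1 preserves the size condition. By both propositions,

$$\mathbb E\,\mathrm{cost}_\ell\lesssim\sqrt{NT}/\Delta_\ell+D(\Delta_\ell^{-2}+M).$$

Lemma 1 now gives

$$\mathbb ER(T)\lesssim\sqrt{NT}+D/\Delta_L+MD+MT\Delta_L\lesssim\sqrt{MTD}+MD.\qquad∎$$

## Appendix F. Proof of Theorem 2

We first construct between $cK$ and $K$ polynomials $b_j$ of degree below $K$, with disjoint sets of cycles $I_j$, such that

$$b_j\ge0,\quad\sum_jb_j\le1\text{ on }[0,T],\quad b_j\ge0.9\text{ on }I_j,\quad|I_j|\ge\frac{cT}K,\quad\sum_tb_j(t)^2\le\frac{CT}K.$$

If $K<200$, take the single polynomial $1$. Otherwise let $n=\lfloor K/10\rfloor$ and $\theta_j=2\pi j/n$, where $\pi$ now has its usual meaning. The normalized Fejér kernel

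$$\mathcal F(x)=\Big(\frac{\sin(nx/2)}{n\sin(x/2)}\Big)^2$$

has degree $n-1$. It satisfies $\sum_{j=0}^{n-1}\mathcal F(x-\theta_j)=1$, and is at least $0.9$ for $|x|\le1/n$.

Write $t=T(1+\cos\theta)/2$. For the at least $n/5$ indices with $\theta_j\in[\pi/4,3\pi/4]$, put

$$b_j=\mathcal F(\theta-\theta_j)+\mathcal F(\theta+\theta_j),\qquad I_j=\{t:|\theta-\theta_j|\le1/n\}.$$

Each $b_j$ is even in $\theta$ and is therefore a polynomial in $t$. Since $T\ge10n$, we have $|I_j|\ge T/(2n)$. Finally, $\sum_j\sum_tb_j(t)^2\le T$, so we may keep the half of the indices with the smallest sums of squares.

Draw independent uniform $M$-subsets $W_j$ of the units, and set

$$f_i=\Delta\sum_j\mathbf 1\{i\in W_j\}\,b_j,\qquad \Delta=c'\sqrt{KN/(MT)}\le1.$$

In a cycle $t\in I_j$, units in $W_j$ have mean at least $0.9\Delta$ and the others at most $0.1\Delta$. The regret of that cycle is thus at least $0.8\Delta|W_j\setminus S_t|$.

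Generate $W_j$ by drawing $M-1$ units and then one more unit $i$. Compare with the instance in which $i$ is left out of $W_j$. That instance does not depend on $i$. Under it, the probability of selecting $i$ in any given cycle, averaged over $i$, is at most

$$\frac M{N-M+1}\le\min\Big\{\frac12,\frac{3M}{2N}\Big\}.$$

The average divergence from that instance to the actual one is therefore at most $C\Delta^2MT/(KN)=Cc'^2$. For small $c'$, Pinsker's inequality gives $\Pr(i\in S_t)\le3/4$ in the actual instance. By symmetry, $\mathbb E|W_j\setminus S_t|\ge M/4$.

Summing over $j$ and $t\in I_j$ gives average regret at least a constant times $MT\Delta$, which is of order $\sqrt{KMNT}$. Some choice of the sets $W_j$ attains this average. ∎
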